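# Equipartition for Marginals of Bayesian Networks with Random Tables on Arbitrary Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Schemes that reason with only the likely states of a model depend on how many states are needed to cover its probability mass. Druzdzel (1994) argued informally that state probabilities in a Bayesian network are usually lognormal. His argument uses the product form of the joint distribution, which is lost when variables are summed out. This paper proves an equipartition theorem that needs no product form. The graph is arbitrary. The tables are random, independent, and symmetric under shifts of the outcome labels. Each table (or each row, if rows are independent) has all entries at least $\delta$ with probability at least $p$, and may otherwise be deterministic. Then, for any fixed set of variables, the negative log-probability of a sampled state lies within $O(\sqrt H+1)$ of the expected entropy $H$ of that set, with exponential tails. The constants depend only on $\delta$, $p$, and the largest number of outcomes, and not on the number or arrangement of the hidden variables. For evidence drawn from the model, the theorem gives two-sided bounds on the number of states that cover a posterior and on the width needed by beam search. For independent, identically distributed, symmetric rows, I also characterize the graphs on which the joint distribution is asymptotically lognormal.

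## 1 INTRODUCTION

A reasoner who cannot examine every state of a model may examine only the probable ones. Search-based belief updating (Henrion, 1991; Poole, 1993) works in this way, and its cost depends on how many states carry most of the mass. Druzdzel (1994) offered an explanation of why this number should be relatively small. The log-probability of a state is a sum with one term per variable, and a central limit theorem for this sum would make state probabilities lognormal. He left the effect of dependence between the terms to an informal argument. Castillo et al. (1995) then found experimentally that the lognormal fit is unreliable for estimating the neglected mass.

There is a further obstacle. A reasoner is usually interested in a few variables, given a few others, with all the rest summed out. The logarithm of such a probability is not a sum of local terms. Hidden variables can in fact give it a spread proportional to the number of visible variables (Aitchison et al., 2016). Theorems showing that most of the mass lies on states of roughly equal log-probability, known as equipartition theorems, therefore assume some regularity. Examples are stationarity and ergodicity (McMillan, 1953), a particular random tree or graph model (Doku-Amponsah, 2010), and a log-concave density (Bobkov & Madiman, 2011). For random codes, martingale arguments give concentration on the scale of the square root of the size of the whole system (Montanari, 2005). Such a bound says nothing about a small part of a large network.

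I show that, when the tables are random, no regularity of the graph is needed and the size of the network does not enter. Suppose that the tables are independent, that their laws are symmetric under shifts of labels, and that they contain some noise (Section 2.1). Let $X$ be drawn from the network, let $S$ be any fixed set of variables, and let $H_S$ be its expected entropy. The main result, Theorem 2, states that

$$\Pr\left(\,|-\ln P(X_S)-H_S|>2\sqrt{KH_St}+Kt\,\right)\le 2e^{-t}\qquad\text{for all }t>0,$$

where $K$ depends only on the noise and on the largest number of outcomes. Consequently, for typical tables, covering 1% of the mass of $S$ and covering 99% of it both take $\exp(H_S+O(\sqrt{H_S}+1))$ states. To my knowledge, no such bound was known for marginals on general graphs. The assumptions include the uniform distribution on the parameter space, so the theorem gives one precise meaning to the word "usually" in Druzdzel's claim.

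The proof combines the gauge transformation of Nishimori (1981) with the entropy method for self-bounding functions (Maurer, 2006; Boucheron et al., 2013). The new step is to bound the total sensitivity of $\ln P(X_S)$ to all the tables by $-\ln P(X_S)$ itself, in an averaged form that tolerates zeros in the tables.

Section 2 defines the models and collects the tools. Section 3.1 proves the main theorem and derives the number of states that cover a posterior. Section 3.2 applies it to beam search. Section 3.3 specializes to identically distributed rows and determines when the lognormal law holds. Section 3.4 discusses the assumptions. Section 4 gives examples showing that the error terms have the right order and that marginals need not be lognormal. Section 5 concludes.

## 2 PRELIMINARIES

### 2.1 PROBABILISTIC MODELS

Let $X_1,\dots,X_n$ be the variables of a Bayesian network, in topological order. Variable $X_i$ takes values in the integers modulo $k_i$, where $2\le k_i\le k$. Its *table* $\theta_i$ has one *row* $\theta_i(\cdot\mid u)$ for each state $u$ of its parents $\mathrm{pa}(i)$. The joint distribution is

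$$P(x)=\prod_{i=1}^n\theta_i(x_i\mid x_{\mathrm{pa}(i)}).$$

The graph is fixed and the tables are random. I call the network *admissible*, with parameters $\delta,p>0$, if three conditions hold.

**(A1) Independence.** The tables are independent. Each table forms one *block*, except that a table with independent rows may instead be split so that each row is a block.

**(A2) Symmetry.** For every $i$ and all fixed $b$ and $v$, the shifted table with entries $\theta_i(a+b\mid u+v)$ has the same law as $\theta_i$.

**(A3) Noise.** For each block, with probability at least $p$, all of its entries are at least $\delta$.

The following are admissible on every graph.

* All rows are drawn independently from a permutation-invariant law under which a row has no zeros with positive probability. This covers the uniform distribution and all symmetric Dirichlet distributions. It also covers the rows drawn from $[0,0.1]$ and $[0.9,1]$ in Druzdzel's simulations, with the outcomes in random order.
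* An adversary chooses any tables with entries at least $\delta$. Each table is then shifted by independent uniform $b$ and $v$. For binary variables, this negates each input and output with probability $1/2$.
* An adversary chooses a deterministic circuit. Each gate is shifted as above and, independently with probability $p$, is replaced by a version with entries at least $\delta$.

Throughout, $P$ denotes probability for given tables, while $\Pr$ and $\mathbb E$ also average over the tables. I put

$$K=\frac{3k^2}{p\,\delta^2},\qquad \Delta(H,t)=2\sqrt{KHt}+Kt .$$

### 2.2 STATE PROBABILITIES

Draw the tables, and then draw a state $X$ from $P$. For a set $S$ of variables, define the *surprisal* and the expected entropy by

$$f_S=-\ln P(X_S),\qquad H_S=\mathbb E f_S\le |S|\ln k .$$

The surprisal controls the number of states that matter. For a distribution on a finite set with surprisal $f$, let $N(\gamma)$ be the least number of states with total probability at least $\gamma$. At most $e^b$ states have surprisal at most $b$, and a state with surprisal at least $a$ has probability at most $e^{-a}$. Hence

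$$P(f\le b)\ge\gamma\ \Longrightarrow\ N(\gamma)\le e^b,\qquad\quad P(\text{any given }M\text{ states})\le P(f<a)+Me^{-a}. \tag{1}$$

The coordinates of $X$ may be strongly dependent. This difficulty disappears if we measure all labels from $X$, which is Nishimori's device. Define

$$T_i(a\mid u)=\theta_i(a+X_i\mid u+X_{\mathrm{pa}(i)}).$$

The network with tables $T$ gives the state $z$ the probability $P(X+z)$. In particular, it gives the event $\{z_S=0\}$ the probability $P(X_S)$.

**Lemma 1** *Under (A1) and (A2), the law of $T$ has density $\prod_i k_iT_i(0\mid0)$ with respect to the law of $\theta$. The blocks of $T$ are independent.*

*Proof.* For a fixed state $x$, let $\theta^x$ denote the tables shifted by $x$. Then $P(x)=\prod_i\theta^x_i(0\mid 0)$, and $\theta^x$ has the law of $\theta$. For bounded $g$,

$$\mathbb E\,g(T)=\sum_x\mathbb E\Big[g(\theta^x)\prod_i\theta_i^x(0\mid0)\Big]=\mathbb E\Big[g(\theta)\prod_ik_i\theta_i(0\mid0)\Big].$$

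Each factor of the density involves a single block, so independence is preserved. ∎

### 2.3 THE ENTROPY METHOD

For $Y>0$ write $\mathrm{Ent}(Y)=\mathbb E[Y\ln Y]-\mathbb EY\ln\mathbb EY$, and let $\varphi(x)=e^x-x-1$. The following is Theorem 6.6 of Boucheron et al. (2013).

**Theorem 1** *Let $f$ be a function of finitely many independent random elements $T_B$. For each $B$, let $f_B$ be a function of the elements other than $T_B$. If $e^{\lambda f}$ and $fe^{\lambda f}$ are integrable, then*

$$\mathrm{Ent}(e^{\lambda f})\le\sum_B\mathbb E\left[e^{\lambda f}\varphi\big(\lambda(f_B-f)\big)\right].$$

I also use Pinsker's inequality $\mathrm{KL}\ge2\,\mathrm{TV}^2$ between relative entropy and total variation distance. Section 3.3 uses the martingale central limit theorem (Hall & Heyde, 1980, Corollary 3.1): the sum of a martingale difference array is asymptotically normal if its conditional variances sum to a constant in probability and its third absolute moments sum to $o(1)$.

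## 3 PROPERTIES OF MARGINAL AND POSTERIOR DISTRIBUTIONS

### 3.1 ARBITRARY SETS OF VARIABLES

#### 3.1.1 Sensitivity to the Tables

Fix an event $A$, that is, a set of states, and let $Z=P(A)$. When $Z>0$, let $\hat P=P(\cdot\mid A)$. For a block $B$ of table $i$, define

$$D_B=\sum_{u\in B}\hat P(u)\,\mathrm{KL}\big(\hat P(\cdot\mid u)\,\|\,\theta_i(\cdot\mid u)\big).$$

Here $\hat P(u)$ is the probability that the parents of $X_i$ are in state $u$, and $\hat P(\cdot\mid u)$ is the corresponding conditional law of $X_i$. Thus $D_B$ measures how much conditioning on $A$ changes the rows in $B$. The first lemma adapts the entropic proof of Chang's inequality (Impagliazzo et al., 2014) from product distributions to networks.

**Lemma 2** *For any tables and any event with $Z>0$, we have $\sum_BD_B\le-\ln Z$.*

*Proof.* By the chain rule,

$$-\ln Z=\mathrm{KL}(\hat P\|P)=\sum_i\sum_{x_{<i}}\hat P(x_{<i})\,\mathrm{KL}\big(\hat P(X_i=\cdot\mid x_{<i})\,\|\,\theta_i(\cdot\mid x_{\mathrm{pa}(i)})\big).$$

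Relative entropy is convex. Averaging its first argument over the $x_{<i}$ that share a state of the parents can therefore only decrease the sum. ∎

Let $Z_B$ be the probability of $A$ after every row in $B$ has been replaced by the uniform row. It does not depend on the entries of $B$, and $Z\le kZ_B$. When $Z_B>0$, put $y_B=Z/Z_B\in[0,k]$.

**Lemma 3** *Consider an admissible network and let $|\lambda|\le1/2$. Fix all blocks except $B$, suppose that $Z_B>0$, and let $\mathbb E_B$ average over $B$. Then*

$$\mathbb E_B\left[y_B^{1-\lambda}\varphi(\lambda\ln y_B)\right]\le K\lambda^2\,\mathbb E_B\left[y_B^{1-\lambda}D_B\right],$$

*where both integrands are read as zero when $y_B=0$.*

*Proof.* Write $y=y_B$, and let $B$ belong to table $i$. Every state uses exactly one entry of this table. So there are nonnegative numbers $w_0$ and $w(u,a)$, not depending on the entries of $B$, such that

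$$y=w_0+\sum_{u\in B}\sum_aw(u,a)\,\theta_i(a\mid u),\qquad \hat P(u)\hat P(a\mid u)=\frac{w(u,a)\,\theta_i(a\mid u)}{y}\quad(u\in B).$$

Let $r_u=\max_aw(u,a)-\min_aw(u,a)$ and $r=\sum_{u\in B}r_u$. I compare both sides of the claim with $r^2$.

Uniform rows give $y=1$, and two averages of $w(u,\cdot)$ differ by at most $r_u$. Hence $|y-1|\le r$. Since $\varphi(x)\le\frac12x^2\max(1,e^x)$,

$$y^{1-\lambda}\varphi(\lambda\ln y)\le\tfrac12\lambda^2\max(y^{1-\lambda},y)\ln^2y .$$

Recall that $s\ln^2s\le(s-1)^2$ for all $s>0$. For $y\le1$, taking $s=\sqrt y$ gives $y^{1/2}\ln^2y\le4(1-y)^2$. For $1\le y\le k$, taking $s=y$ gives $y^{3/2}\ln^2y\le\sqrt k\,(y-1)^2$. In both cases,

$$y^{1-\lambda}\varphi(\lambda\ln y)\le\sqrt{2k}\,\lambda^2r^2. \tag{2}$$

Now suppose that all entries of $B$ are at least $\delta$, so that $y>0$. Let $\tau_u$ be the total variation distance between $\hat P(\cdot\mid u)$ and $\theta_i(\cdot\mid u)$, and let $\bar w_u=\sum_aw(u,a)\theta_i(a\mid u)$. Keeping only the outcomes with the largest and the smallest $w(u,a)$, we get

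$$\hat P(u)\,\tau_u=\frac1{2y}\sum_a\theta_i(a\mid u)\,|w(u,a)-\bar w_u|\ \ge\ \frac{\delta\, r_u}{2y}.$$

By the inequalities of Pinsker and Cauchy–Schwarz,

$$D_B\ge2\sum_{u\in B}\hat P(u)\tau_u^2\ge2\Big(\sum_{u\in B}\hat P(u)\tau_u\Big)^2\ge\frac{\delta^2r^2}{2y^2}.$$

As $y^{1+\lambda}\le k^{3/2}$, it follows that $y^{1-\lambda}D_B\ge\delta^2r^2/(2k^{3/2})$. This happens with probability at least $p$, and $D_B\ge 0$ always. Therefore

$$\mathbb E_B[y^{1-\lambda}D_B]\ge\frac{p\,\delta^2r^2}{2k^{3/2}}.$$

Comparison with (2) proves the lemma, since $2\sqrt2<3$. ∎

#### 3.1.2 Distribution of the Surprisal

**Theorem 2** *In an admissible network on any graph, every fixed set $S$ of variables satisfies*

$$\ln\mathbb E\,e^{\lambda(f_S-H_S)}\le\frac{KH_S\lambda^2}{1-K|\lambda|}\qquad(|\lambda|<1/K). \tag{3}$$

*In particular, $\mathrm{Var}\,f_S\le2KH_S$, and for all $t>0$,*

$$\Pr\big(|f_S-H_S|>\Delta(H_S,t)\big)\le2e^{-t}. \tag{4}$$

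*Proof.* Write $f=f_S$ and $H=H_S$, and let $|\lambda|\le1/2$. The moments needed below are finite, because $\mathbb Ee^{sf}=\sum_z\mathbb E\,P(X_S=z)^{1-s}<\infty$ for $s<1$.

By Lemma 1, $f$ is a function of the independent blocks of $T$. It equals $-\ln Z$, where $Z$ is computed from the tables $T$ for the event $\{z_S=0\}$. Apply Theorem 1 with $f_B=-\ln Z_B$, which is finite because $Z_B\ge Z/k>0$. This gives

$$\mathrm{Ent}(e^{\lambda f})\le\mathbb E\Big[Z^{-\lambda}\sum_B\varphi(\lambda\ln y_B)\Big].$$

Next, return to the original labels. A shift only permutes the blocks of a table, and it maps uniform rows to uniform rows. So the quantity in brackets is unchanged if we compute it from the tables $\theta$ for the event that $S$ takes its sampled value. Given the tables, each state $z$ of $S$ is sampled with probability $Z=P(X_S=z)$. Hence

$$\mathrm{Ent}(e^{\lambda f})\le\sum_z\sum_B\mathbb E\left[Z^{1-\lambda}\varphi(\lambda\ln y_B)\right].$$

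Now $Z$, $Z_B$, and $y_B$ refer to the event $\{X_S=z\}$, the expectation is over $\theta$ alone, and terms with $Z=0$ vanish. The extra factor $Z$ gained in this step is what allows zeros in the tables.

Write $Z^{1-\lambda}=Z_B^{1-\lambda}y_B^{1-\lambda}$ and condition on all blocks except $B$. Lemma 3, followed by Lemma 2, yields

$$\mathrm{Ent}(e^{\lambda f})\le K\lambda^2\sum_z\mathbb E\Big[Z^{1-\lambda}\sum_BD_B\Big]\le K\lambda^2\sum_z\mathbb E\Big[Z^{1-\lambda}\ln\frac1Z\Big]=K\lambda^2\,\mathbb E\big[fe^{\lambda f}\big].$$

The rest is the standard integration for self-bounding functions. With $\psi(\lambda)=\ln\mathbb Ee^{\lambda f}$, the last inequality reads $\lambda\psi'-\psi\le K\lambda^2\psi'$. Thus $\psi/\lambda-K\psi$ is nonincreasing, and it tends to $H$ as $\lambda\to0$. For either sign of $\lambda$ with $|\lambda|<1/K$, we obtain

$$\psi(\lambda)\le\frac{\lambda H}{1-K\lambda}.$$

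Subtracting $\lambda H$ gives (3). Letting $\lambda\to0$ gives the variance bound. If $H>0$, Markov's inequality with $\lambda=\pm1/(K+\sqrt{KH/t})$ gives (4). If $H=0$, then $f=0$ almost surely. ∎

#### 3.1.3 Number of States That Carry the Mass

Let $Q$ and $E$ be disjoint sets of query and evidence variables, where $E$ may be empty. Put $H_{Q|E}=H_{Q\cup E}-H_E$. Since $-\ln P(X_Q\mid X_E)=f_{Q\cup E}-f_E$ and $H_E\le H_{Q\cup E}$, two applications of (4) give

$$\Pr\big(|-\ln P(X_Q\mid X_E)-H_{Q|E}|>2\Delta(H_{Q\cup E},t)\big)\le4e^{-t}. \tag{5}$$

**Corollary 1** *Consider an admissible network with evidence drawn from the model. Let $N(\gamma)$ refer to the posterior distribution of $X_Q$. Let $0<\varepsilon,\eta<1/2$ and $t=\ln(8/(\varepsilon\eta))$. With probability at least $1-\eta$ over the tables and the evidence,*

$$|\ln N(\gamma)-H_{Q|E}|\le2\Delta(H_{Q\cup E},t)+t\qquad\text{for all }\gamma\in[\varepsilon,1-\varepsilon].$$

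*Proof.* Write $\Delta=\Delta(H_{Q\cup E},t)$. The event in (5) has probability at most $\varepsilon\eta/2$. By Markov's inequality, with probability at least $1-\eta$, its conditional probability given the tables and the evidence is at most $\varepsilon/2$. In that case (1) gives

$$N(1-\varepsilon)\le e^{H_{Q|E}+2\Delta},\qquad N(\varepsilon)\ge\tfrac{\varepsilon}2\,e^{H_{Q|E}-2\Delta}.$$

Finally, $\ln(2/\varepsilon)\le t$. ∎

### 3.2 SEARCH-BASED BELIEF UPDATING

The same estimate tells us how many hypotheses a search must keep. Let $E_i=E\cap\{1,\dots,i\}$. The *frontier* $F_i$ consists of the unobserved variables $j\le i$ that belong to $Q$ or have a child later than $i$. Thus $F_n=Q$.

*Beam search of width $M$*, known in coding as the M-algorithm (Anderson & Mohan, 1984), starts from the empty state with weight one. At step $i$, it does the following.

1. It extends each state by each outcome of $X_i$, or only by the observed outcome if $i\in E$.
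2. It multiplies each weight by the corresponding entry of $\theta_i$ and sums out the variables outside $F_i$.
3. It keeps the $M$ heaviest states.

The output is the normalized final weights, or an arbitrary distribution if they all vanish. Each step handles at most $kM$ states. Say that the true state $X$ *survives* step $i$ if $X_{F_l}$ is kept at every step $l\le i$.

**Theorem 3** *Consider an admissible network with evidence drawn from the model. For $0<\varepsilon<1$, put*

$$h=\max_iH_{F_i|E_i},\qquad t=\ln(5n/\varepsilon),\qquad\Delta^*=\Delta\big(\max_iH_{F_i\cup E_i},\,t\big).$$

*(a) If $\ln M\ge h+2\Delta^*$, the true state survives all steps with probability at least $1-\varepsilon$. The expected total variation distance between the output and the exact posterior is then at most $\varepsilon$.*

*(b) If $\ln M\le h-2\Delta^*-t$, there is a step $i$ at which any list of $M$ states, chosen from the tables and $X_{E_i}$, contains $X_{F_i}$ with probability at most $\varepsilon$.*

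*Proof.* (a) Fix the tables. The list at step $l$ is determined by $X_{E_l}$, and $\mathrm{pa}(i)\subseteq F_{i-1}\cup E_{i-1}$. By induction, for evidence $e$ on $E_i$, the weight of $z$ before pruning at step $i$ is

$$P(X_{F_i}=z,\ X_{E_i}=e,\ X\text{ survives step }i-1).$$

So the probability that $X$ is first lost at step $i$ is the discarded weight, summed over $e$.

These weights are at most $P(X_{F_i}=z,X_{E_i}=e)$, and the search discards as little weight as any list of size $M$ would. One list of size at most $M$ is $\{z:P(z\mid e)\ge1/M\}$. The probability of a first loss at step $i$ is therefore at most the probability that $P(X_{F_i}\mid X_{E_i})<1/M$. Averaged over the tables, this is at most $4e^{-t}$ by (5). Summing over $i$ bounds the probability of loss by $\varepsilon$.

The output is the law of $X_Q$ given the evidence and survival. Its distance from the posterior is at most the conditional probability of loss.

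(b) Take $i$ attaining $h$. By (1) and (5), the probability in question is at most $4e^{-t}+Me^{-h+2\Delta^*}\le5e^{-t}\le\varepsilon$. ∎

When $\Delta^*=o(h)$, the width needed to keep the true state is $e^{(1+o(1))h}$. Exact propagation in the same order may keep as many as $k^{|F_i|}$ states.

### 3.3 IDENTICALLY DISTRIBUTED ROWS

In this section every variable has $k$ outcomes, and all rows are drawn independently from one permutation-invariant law $\nu$.

Druzdzel considered two ways of drawing a state. Weighting *by mass* draws it from $P$. Weighting *by count* draws it equiprobably. For a row $\theta$, let $\pi=\theta$ in the first case, and let $\pi$ be uniform in the second. Draw $\theta$ from $\nu$ and an outcome $a$ from $\pi$, and put $Y=-\ln\theta_a$. Define

$$\mu=\mathbb EY,\qquad v=\mathrm{Var}\,Y,\qquad c=\mathrm{Var}\,\mathbb E[Y\mid\theta],\qquad q=\mathbb E\sum_a\pi_a^2 .$$

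I assume $\mathbb EY^3<\infty$, which is automatic for weighting by mass.

Draw states $X^1,X^2,\dots$ independently given the tables. Following Derrida and Pomeau (1986), I track where two of them agree. Let $I_i$ indicate that $X^1$ and $X^2$ agree on $\mathrm{pa}(i)$, with $I_i=1$ for a root. Let $J_i$ indicate that they agree on $X_i$. Generate the tables and the states together, one node at a time. At node $i$, the two states use one fresh row if $I_i=1$ and two independent fresh rows otherwise. Hence

$$\Pr(J_i=1\mid\text{past})=\tfrac1k+\left(q-\tfrac1k\right)I_i. \tag{6}$$

#### 3.3.1 A Small Fraction of States

**Proposition 1** *Take $q$ for weighting by mass. If every variable in $S$ has at most $d$ parents, then*

$$H_S\le|S|\left(\ln k-(q-1/k)\,k^{-d}\right).$$

*Proof.* Let $i\in S$. Two independent draws from a distribution on at most $k^d$ states agree with probability at least $k^{-d}$. By (6),

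$$\mathbb E\sum_a\big(P(X_i=a)-1/k\big)^2=\Pr(J_i=1)-1/k\ge(q-1/k)\,k^{-d}.$$

The squared Euclidean distance between two distributions is at most $2\,\mathrm{TV}^2$. By Pinsker's inequality, the left side is therefore at most $\ln k-H_{\{i\}}$. Subadditivity of entropy finishes the proof. ∎

We have $q>1/k$ unless the rows are almost surely uniform. So if the network is also admissible and $d$ is fixed, Corollary 1 shows that an exponentially small fraction of the states of $S$ typically covers most of its mass. This holds however many hidden variables lie behind $S$.

#### 3.3.2 The Lognormal Law

Consider a sequence of graphs with $n\to\infty$ nodes, and fix a weighting. Let $\mathcal L_n$ be the law of $-\ln P(X)/\sqrt n$ given the tables, centered at its mean. Say that the *lognormal law holds* if, for some deterministic $\sigma_n\ge0$, the Lévy distance between $\mathcal L_n$ and $\mathcal N(0,\sigma_n^2)$ tends to zero in probability.

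The *weight* of a directed path $j_0\to j_1\to\dots\to j_l$, with $l\ge1$, is $\sum_{s=1}^l|\mathrm{pa}(j_s)|$. Let $C_L(i)$ be the set of starting points of paths to $i$ of weight at most $L$. For weighting by count, admit only paths consisting of a single arc. In either case $|C_L(i)|\le L^{L+1}$. Call the sequence *hub-free* if, for every fixed $L$,

$$\max_j\,|\{i:j\in C_L(i)\}|=o(n).$$

Finally, let $R=\frac1n\sum_iI_i$.

**Theorem 4** *Fix $k$, $\nu$, and a weighting as above. If $c=0$, the lognormal law holds for every sequence of graphs. If $c>0$, it holds if and only if the sequence is hub-free. When it holds, one may take $\sigma_n^2=v-c\,\mathbb ER$.*

*Proof.* Let $Y_i^r$ be the negative logarithm of the entry of table $i$ used by $X^r$. Put $U^r=\sum_i(Y^r_i-\mu)/\sqrt n$, and let $\chi_n$ be the characteristic function of $\mathcal L_n$. Given the past, each $Y_i^r$ has the law of $Y$, and the covariance of $Y_i^1$ and $Y_i^2$ is $cI_i$.

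*Step 1: the law holds if $c^2\,\mathrm{Var}\,R\to0$.* It suffices to treat subsequences along which $\mathbb ER\to\rho$. Apply the martingale central limit theorem to linear combinations of $U^1,\dots,U^r$. It shows that these variables converge jointly to centered normal variables with variances $v$ and covariances $c\rho$.

The limit is also the law of $r$ independent draws from the random distribution $\Lambda=\mathcal N(\sqrt{c\rho}\,\zeta,\ v-c\rho)$, where $\zeta$ is standard normal. Let $\Lambda_n$ be the law of $U^1$ given the tables. For bounded continuous $g_1,\dots,g_r$,

$$\mathbb E\prod_j\int g_j\,d\Lambda_n=\mathbb E\prod_jg_j(U^j)\ \longrightarrow\ \mathbb E\prod_j\int g_j\,d\Lambda .$$

By the method of moments, any finite family of such integrals converges in distribution. The mean of $\Lambda_n$ can be included in the family, because clipping $U^1$ at $\pm b$ changes that mean by at most $v/b$ in expectation. Thus $\chi_n(s)$ converges in distribution, and hence in probability, to the constant $e^{-(v-c\rho)s^2/2}$. The continuity theorem gives the claim.

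*Step 2: if $c>0$ and the law holds, then $\mathrm{Var}\,R\to0$.* Let $\xi_i=Y_i^1-Y_i^2$. The law of $(J_i,\xi_i)$ given the past depends only on $I_i$, which is a function of $J_1,\dots,J_{i-1}$. So, conditionally on all of $J_1,\dots,J_n$, the $\xi_i$ are independent, and the law of $\xi_i$ depends only on $(I_i,J_i)$. There are at most four such laws. They are symmetric, by exchange of the two states, and they have finite third absolute moments.

Let $\omega(I_i,J_i)$ be their variances. The variables $\omega(I_i,J_i)-2(v-cI_i)$ are bounded martingale differences, so their average tends to zero in probability. Expanding the conditional characteristic function of $\sum_i\xi_i/\sqrt n$ gives

$$\mathbb E|\chi_n(s)|^2=\mathbb E\,e^{\mathrm is(U^1-U^2)}=\mathbb E\,e^{-s^2(v-cR)}+o(1).$$

Suppose that the lognormal law holds. The $\sigma_n$ are bounded, since the expected variance of $\mathcal L_n$ is at most $v$. So the left side is $e^{-s^2\sigma_n^2}+o(1)$. Taking $s=1$ and $s=\sqrt2$ shows that the variance of $e^{-(v-cR)}$ tends to zero. As $c>0$ and $0\le R\le1$, so does the variance of $R$.

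*Step 3: if $c>0$, then $\mathrm{Var}\,R\to0$ exactly for hub-free sequences.* For weighting by count, $q=1/k$. For weighting by mass, $c>0$ excludes rows that are almost surely uniform or almost surely deterministic, so $1/k<q<1$. By (6), the $J_i$ can be generated from independent marks on the nodes:

* *same*, with probability $1/k$, sets $J_i=1$;
* *different*, with probability $1-q$, sets $J_i=0$;
* *inherit*, with probability $q-1/k$, sets $J_i=I_i=\prod_{j\in\mathrm{pa}(i)}J_j$.

Suppose that the sequence is hub-free. To evaluate $I_i$, put the parents of $i$ in a queue and inspect their marks one at a time. A node marked *inherit* adds those of its parents not yet queued. Stop with $I_i=0$ at the first *different*, or with $I_i=1$ when the queue is empty. Let $I_i^{(s)}$ indicate that the queue empties within $s$ inspections without meeting *different*. Every inspection reveals a fresh mark, so $\Pr(I_i\ne I_i^{(s)})\le q^s$.

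In a run with $I_i^{(s)}=1$, node $i$ and all inspected *inherit* nodes have at most $s$ parents. Every inspected node therefore lies in $C_{s^2}(i)$, and $I_i^{(s)}$ depends only on the marks in this set. By hub-freeness, only $o(n^2)$ pairs of these sets intersect. So the average of the $I_i^{(s)}$ has variance $o(1)$. This average is within $q^{s/2}$ of $R$ in $L^2$, and $s$ is arbitrary. Hence $\mathrm{Var}\,R\to0$.

Conversely, suppose that along a subsequence some node $j$ lies in $C_L(i)$ for at least $\eta n$ nodes $i$, with $L$ and $\eta>0$ fixed. Changing the mark of $j$ from *different* to *same* never decreases any $I_i$. If $j\in C_L(i)$, choose a path from $j$ to $i$ of weight at most $L$. Require its interior nodes to be marked *inherit*. Require all off-path parents of its nodes after $j$ to be marked *same*. On this event, the change at $j$ turns $I_i$ from 0 to 1.

The event prescribes at most $L$ marks, none of them at $j$. Its probability is at least $\kappa^L$, where $\kappa$ is the smallest nonzero probability of a mark. Therefore

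$$\mathrm{Var}\,R\ge\mathrm{Var}\,\mathbb E[R\mid\text{mark of }j]\ge\frac{1-q}{k}\,(\eta\kappa^L)^2,$$

which does not tend to zero. ∎

Whenever the law holds for weighting by mass, (1) turns it into an expansion of the kind Strassen (1962) obtained for memoryless sources. For fixed $\gamma\in(0,1)$, the joint distribution satisfies

$$\ln N(\gamma)=H(P)+\sigma_n\sqrt n\,\Phi^{-1}(\gamma)+o(\sqrt n)\quad\text{in probability}.$$

Here $H(P)$ is the entropy of the realized network and $\Phi$ is the standard normal distribution function.

Druzdzel expected sparse graphs to give the better lognormal fit. Theorem 4 shows that sparsity is not the criterion. Complete graphs are hub-free, as are graphs of bounded out-degree, while the naive Bayes graph is not. The two weightings can also disagree. A tree of depth two, in which every internal node has about $\sqrt n$ children, is hub-free by count but not by mass.

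### 3.4 SCOPE OF THE ASSUMPTIONS

Theorem 2 fails for general fixed tables. Take a fair binary root with $m$ binary children. Let the children be fair when the root is 0, and have distribution $(0.9,0.1)$ when it is 1. The surprisal of the joint state is then close to $0.69m$ or to $0.33m$, each with probability $1/2$. Its spread is of order $m$. After independent random shifts of the same tables, Theorem 2 applies and the spread is $O(\sqrt m)$. Condition (A2) thus excludes the systematic alignment of many tables with a common cause. Real models may have such alignment. They may also repeat one table many times, which violates (A1).

The constants are not optimized. For uniformly distributed binary rows, $\delta=p=1/3$ gives $K=324$, so the bounds are informative only when the entropy is large. The posterior bounds concern evidence drawn from the model, not evidence chosen by an adversary.

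## 4 EXAMPLE: UNIFORMLY DISTRIBUTED BINARY TABLES

Let all variables be binary, with independent uniformly distributed rows. By Lemma 1, the entries $T_i(0\mid0)$ are independent with density $2x$ on $[0,1]$. On every graph, $-\ln P(X)$ is therefore a sum of $n$ independent exponential variables with mean $1/2$. Its variance is half its mean, so the order of the variance bound in Theorem 2 cannot be improved. By Corollary 1, typically $e^{n/2+O(\sqrt n)}$, or about $1.65^n$, of the $2^n$ states carry the mass.

Druzdzel's Equation (4) locates the mass at $\ln P=\sum_i(\mu_i+\sigma_i^2)$, where $\mu_i$ and $\sigma_i^2$ are the mean and variance of the log-entries of a row. Here these average $-1$ and $\pi^2/12$, which predicts $\ln P\approx-0.18n$. The true location is $-0.5n$. The mass lies in the far tail of the distribution by count, where its normal approximation does not apply. This is consistent with the experiments of Castillo et al. (1995).

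Now take a diagnostic network with a set $E$ of $m$ findings and $\lfloor(2\ln2-1)m\rfloor$ hidden causes. The causes are roots, and each is a parent of every finding. Let $Q$ consist of $\lfloor\sqrt m\rfloor$ causes. Write

$$a=P(X),\qquad P(X_E)=a+b,\qquad P(X_{Q\cup E})=a+b_Q .$$

The number of causes was chosen so that $W=(-\ln a-m\ln2)/\sqrt m$ converges in distribution to $\mathcal N(0,\frac12\ln2)$.

In the labels of Lemma 1, $b$ and $b_Q$ are sums over nonzero states of the causes. The corresponding rows of the findings remain uniformly distributed and independent of the tables of the roots. Hence

$$\mathbb E\,b\le2^{-m},\qquad \mathbb E\,b_Q\le2^{-m}(2/3)^{|Q|}.$$

Also $\Pr(P(X_E)<\varepsilon2^{-m})\le\varepsilon$, because the findings have only $2^m$ states. These facts and Markov's inequality give

$$f_E=m\ln2+\sqrt m\,\min(W,0)+O(1)\quad\text{in probability}.$$

The graph is hub-free. By Theorem 4, $W$ is approximately normal even given the tables, with variance bounded away from zero and mean bounded in probability. So $f_E$ is asymptotically a *censored* normal variable. The joint distribution is lognormal, but the marginal of the findings is not. Theorem 2 therefore cannot be strengthened to a central limit theorem.

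Finally, consider $P(X_Q\mid X_E)=(a+b_Q)/(a+b)$, and fix $\eta>0$. On the event $W<-\eta$, this ratio tends to one in probability. On the event $W>\eta$, it is at most a factor bounded in probability times $e^{-\eta\sqrt m}+(2/3)^{|Q|}$. The posterior surprisal is thus near zero about half of the time, and of order $\sqrt m$ otherwise. The error term in (5) has the right order here, and it cannot be replaced by $O(\sqrt{|Q|})$.

## 5 CONCLUSION

For independent, symmetric tables with some noise, the number of states that carry the mass of a set of variables is determined by its entropy, up to a square-root correction in the exponent. The graph and the hidden variables affect the entropy, but not the constant in the correction. For typical evidence, conditional entropy plays the same role for posteriors and for beam search, with a correction that also involves the entropy of the evidence.

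This separates the parts of Druzdzel's proposal. With identically distributed, nonuniform rows and bounded in-degree, a small *fraction* of the states does suffice, even after marginalization. A small *number* suffices only when the entropy is small. Lognormality is the most fragile part: hubs can destroy it, and so can summing out variables, while equipartition survives both.

The constant $K$ grows without bound as the noise vanishes. I do not know whether this is necessary. In particular, it is open whether $\mathrm{Var}\,f_S=O(|S|)$ holds, for fixed $k$, under (A1) and (A2) alone.
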